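\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1}:}

\title{A Sharp Threshold for Spurious Local Minima in Learning\\ Homogeneous Linear ODE Systems by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

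\begin{document}
\maketitle

\begin{abstract}
\noindent Linear Ordinary Differential Equations (ODEs) are often fitted to a single trajectory by Nonlinear Least Squares (NLS). The statistical theory of this method concerns the global minimizer of a non-convex loss. We ask how long a system can be observed before the loss may acquire a spurious local minimum. Consider $n\ge d+2$ error-free observations at spacing $\Delta$ in dimension $d$, and let $\rho$ bound the spectral radii of the true and the fitted matrix. We prove that there is no spurious local minimum if
\[
\rho\,\Delta\sqrt{n^2-d^2}\le \arccos(-1/4)=1.8234\ldots
\]
The constant cannot be increased, even when both systems are identifiable and have distinct real eigenvalues. For critical points whose trajectory spans the state space, the sharp constant is $\pi/2$. Weakly damped systems admit a horizon that grows linearly with $d$, and aggregating the observations enlarges the guaranteed region. Under measurement noise, with probability tending to one, the NLS estimator is the only local minimizer in an explicit unbounded set of parameters.
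\end{abstract}

\section{Introduction}

A standard way to learn the system $\dot{\bx}=A\bx$ from one trajectory is to choose the matrix and the initial condition that minimize the squared distance to the observations. \citet{wang2024} gave a statistical foundation for this Nonlinear Least Squares (NLS) method. Building on \citet{stanhope2014}, they showed that $d+1$ equally-spaced observations identify a $d$-dimensional system whose trajectory spans $\R^d$ and whose eigenvalues are real and distinct. They then proved that the NLS estimator is consistent and asymptotically normal, also for aggregated and time-scaled data.

These results are about a global minimizer, whereas a numerical solver returns a local one. The simulations of \citet{wang2024} avoid the difficulty by starting the solver about $0.001$ away from the true parameter in each coordinate. In applications one relies instead on the experience that short records are easier to fit than long ones, which is one motivation for multiple shooting \citep{bock1983,ribeiro2020}. This leaves two questions. Do the conditions that make the global minimum unique also exclude other local minima? If they do not, how short must the record be?

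The answer to the first question is no. For the second, one might expect the admissible length to shrink with the dimension or with the conditioning of the system. It does not, and the best constant can be found exactly. Our contributions are as follows.

{\bf Determine the sharp threshold for spurious local minima.} We show that the relevant quantity is the spectral radius multiplied by the effective horizon $\Delta\sqrt{n^2-d^2}$. Up to the value $\arccos(-1/4)$ there is no spurious local minimum, whatever the dimension, the eigenvectors and the initial conditions (Theorem~\ref{thm:main}). Above this value there are nondegenerate spurious local minima at which both the true and the fitted system meet the identifiability conditions (Theorem~\ref{thm:sharp}).

{\bf Obtain longer horizons under weak damping or aggregation.} If the real parts of the eigenvalues are small on average, the record may contain a number of oscillations proportional to $d$ (Theorem~\ref{thm:osc}). For arbitrary spectra, aggregation can lengthen the admissible record by a factor of order $\sqrt d$ (Corollary~\ref{cor:degraded}).

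{\bf Extend the asymptotic theory to local minimizers.} For noisy observations below the threshold, we prove that the loss has exactly one local minimizer in the admissible region, with probability tending to one (Theorem~\ref{thm:noise}). The inference procedures of \citet{wang2024} therefore apply to any local minimizer that a solver finds in this region.

\section{Landscape of the NLS Loss from Error-Free Observations}\label{sec:free}

We consider the fully observed system
\begin{equation}\label{eq:ode}
\dot{\bx}(t)=A\bx(t),\qquad \bx(0)=\bx_0,
\end{equation}
with parameter $\bt=(\bx_0,A)\in\R^d\times\R^{d\times d}$ and trajectory $\bx(t;\bt)=e^{At}\bx_0$. The true parameter is $\bt^*=(\bx_0^*,A^*)$, and its trajectory is $\bx^*=(x_1^*,\dots,x_d^*)^\top$. We write $\rho(A)$ for the spectral radius. The identifiability conditions of \citet{wang2024} are:
\begin{enumerate}
\item[A1] The vectors $\bx_0,A\bx_0,\dots,A^{d-1}\bx_0$ span $\R^d$.
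\item[A2] The eigenvalues of $A$ are real and distinct.
\end{enumerate}
We treat two observation schemes together. Each defines a real Hilbert space $\cH$ of scalar functions of time.
\begin{enumerate}
\item[(D)] \emph{Discrete observations} at $t_i=(i-1)\Delta$, $i=1,\dots,n$, with $n\ge d+2$. The inner product is $\ip fg=n^{-1}\sum_i f(t_i)g(t_i)$, and we set $\tau_k=\Delta\sqrt{n^2-k^2}$ for $0\le k\le n$.
\item[(C)] \emph{A whole trajectory} on $[0,T]$. The inner product is $\ip fg=T^{-1}\int_0^Tfg\,dt$, and we set $\Delta=0$ and $\tau_k=T$ for all $k$.
\end{enumerate}
In both schemes the error-free NLS loss is
\begin{equation}\label{eq:M}
M(\bt)=\sum_{j=1}^d\big\|x_j^*-x_j(\cdot\,;\bt)\big\|^2 .
\end{equation}

\begin{definition}
We call $\tau_0$ the record length and $\tau:=\tau_d$ the effective horizon. A critical point or local minimum $\bt$ of $M$ is spurious if $M(\bt)>0$.
\end{definition}

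Local minima are always understood with respect to all small perturbations in $\R^{d+d^2}$, and they need not be strict. Throughout,
\[
\kappa_*:=\arccos(-1/4).
\]

\subsection{Condition for the Absence of Spurious Local Minima}

\begin{theorem}\label{thm:main}
Consider scheme \textnormal{(D)} or \textnormal{(C)} with any $d\ge1$ and any $\bt^*$. Let $\bt=(\bx_0,A)$ satisfy $M(\bt)>0$, and put $\kappa=\tau\max\{\rho(A),\rho(A^*)\}$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\kappa\le\pi/2$ and $\bt$ satisfies \textnormal{A1}, then $\bt$ is not a critical point of $M$.
\item[\textnormal{(ii)}] If $\kappa\le\kappa_*$, then $\bt$ is not a local minimum of $M$. If moreover $\bt$ is a critical point satisfying \textnormal{A1}, then $\nabla^2M(\bt)$ has a negative eigenvalue.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The hypothesis involves the eigenvalues only. The matrices may be unstable or defective, their eigenvalues may be complex, and $\|\bt-\bt^*\|$ may be arbitrarily large.

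Condition A1 cannot be dropped from part (i). Take scheme (C) with $\bx^*(t)=(1,t)^\top$, and let $\boldsymbol m_k=\int_0^Tt^k\bx^*(t)\,dt$. Define a nilpotent $A$ by $A^\top\boldsymbol m_0=0$ and $A^\top\boldsymbol m_1=-\boldsymbol m_0$. Then $(\boldsymbol 0,A)$ is a spurious critical point with $\kappa=0$.

\medskip
\noindent{\bf Remark} The following heuristic explains the two constants. We eliminate the parameters that enter linearly and move the characteristic polynomial $Q$ of the fitted system along the pencil $Q+sP$, where $P$ is that of the true system. In high dimension the loss along this pencil behaves like a mixture
\[
\mathbb E\,\frac1{1+2s\cos\phi+s^2},\qquad |\phi|\le\kappa .
\]
Its first two derivatives at $s=0$ are $-2\,\mathbb E\cos\phi$ and $2(4\,\mathbb E\cos^2\phi-1)$. The first can vanish only if $\kappa\ge\pi/2$. A mean-zero variable in $[\cos\kappa,1]$ has second moment at most $-\cos\kappa$, so a local minimum requires $-\cos\kappa\ge1/4$. The main work in the proof is to show that these bounds hold for every finite $n$ and $d$.

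\subsection{Sharpness of the Condition}

\begin{theorem}\label{thm:sharp}
Fix $a,a^*\in\R$ with $|a-a^*|>\pi$, and fix $\varepsilon>0$. Consider scheme \textnormal{(D)} with any spacing and with $n=n(d)$ such that $n<2d$ and $n-d\to\infty$. For all sufficiently large $d$ there are parameters $\bt^*$ and $\bt$ with the following properties.
\begin{enumerate}
\item[\textnormal{(i)}] Both satisfy \textnormal{A1} and \textnormal{A2}. All eigenvalues of $\tau A^*$ lie within $\varepsilon$ of $a^*$, and all eigenvalues of $\tau A$ lie within $\varepsilon$ of $a$.
\item[\textnormal{(ii)}] The point $\bt$ is a spurious critical point of $M$.
\item[\textnormal{(iii)}] If $|a-a^*|>2\kappa_*$, then $\nabla^2M(\bt)$ is positive definite, so $\bt$ is a strict local minimum.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}. Taking $a^*=-a$ shows that neither constant in Theorem~\ref{thm:main} can be increased. This holds at every limiting ratio $n/d\in[1,2]$, so the factor $\sqrt{n^2-d^2}$ is asymptotically exact throughout that range. Taking $a,a^*<0$ gives spurious local minima at which both systems are stable. Since the Hessian is nonsingular, the minima persist under small perturbations of $\bt^*$ or of the data.

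The construction uses true trajectories whose coordinates have very different magnitudes. It also uses $n<2d$. Complete observation of the state is what makes such short samples meaningful: $d+1$ observations already identify the system. We do not claim that the constants are optimal if one restricts attention to $n\ge2d$ or to scheme (C); see Section~\ref{sec:example}.

\subsection{Condition for Weakly Damped Systems}

The minima of Theorem~\ref{thm:sharp} come from a mismatch in growth rates. Oscillation is much less harmful. For a matrix with eigenvalues $\lambda_1,\dots,\lambda_d$, let $\bar\rho(A)=d^{-1}\sum_j|\operatorname{Re}\lambda_j|$.

\begin{theorem}\label{thm:osc}
Consider scheme \textnormal{(D)} or \textnormal{(C)}. Suppose that $M(\bt)>0$ and
\[
\tau_0\max\{\rho(A),\rho(A^*)\}\le \frac d{10},\qquad
\tau_0\max\{\bar\rho(A),\bar\rho(A^*)\}\le\frac1{10}.
\]
Then $\bt$ is not a local minimum of $M$. If $\bt$ satisfies \textnormal{A1}, it is not a critical point.
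\end{theorem}

The proof is given in Appendix~\ref{app:osc}. The two numerical constants have not been optimized.

\subsection{Condition from Degraded Observations}

\citet{wang2024} study two degradations of scheme (D). Aggregated observations are the averages over consecutive disjoint blocks of $k$ observations. Time-scaled observations keep their values but carry the times $kt_i$. In either case one forms the loss \eqref{eq:M} from the degraded data.

\begin{corollary}[degraded observations]\label{cor:degraded}
For aggregated observations with $\tilde n=\lfloor n/k\rfloor\ge d+2$ blocks, Theorem~\ref{thm:main} holds with the same $A^*$ and with $\tau$ replaced by
\[
\tilde\tau=k\Delta\sqrt{\tilde n^2-d^2}\le\Delta\sqrt{n^2-k^2d^2}.
\]
In particular, if $\tilde n=d+2$, there is no spurious local minimum with
$\tau_0\max\{\rho(A),\rho(A^*)\}\le0.9\sqrt{d+2}$. For time-scaled observations, Theorem~\ref{thm:main} holds with $(\tau,A^*)$ replaced by $(k\tau,A^*/k)$.
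\end{corollary}

The proof is given in Appendix~\ref{app:degraded}. Thus aggregation enlarges the guaranteed region, while rescaling time to a short interval gains nothing.

\section{Asymptotic Properties of Local Minimizers}\label{sec:noise}

We now adopt the measurement model of \citet{wang2024}. For a fixed $T$ we observe
\[
\by_i=e^{A^*t_i}\bx_0^*+\be_i,\qquad t_i=\frac{(i-1)T}{n-1},\qquad i=1,\dots,n.
\]
The errors are independent and identically distributed, with mean zero and a positive definite diagonal covariance matrix $\Sigma$. Let
\[
M_n(\bt)=\frac1n\sum_{i=1}^n\|\by_i-e^{At_i}\bx_0\|_2^2,\qquad
\Theta_*=\{(\bx_0,A):T\rho(A)\le\kappa_*\},
\]
and let $M$ be the loss of scheme (C).

\begin{theorem}\label{thm:noise}
Suppose that $\bt^*$ satisfies \textnormal{A1} and $T\rho(A^*)<\kappa_*$. With probability tending to one as $n\to\infty$, the set $\Theta_*$ contains exactly one local minimizer $\hat\bt_n$ of $M_n$, and this point minimizes $M_n$ over $\Theta_*$. Moreover $\hat\bt_n\xrightarrow{p}\bt^*$. If $\bt^*$ also satisfies \textnormal{A2}, then
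\[
\sqrt n(\hat\bt_n-\bt^*)\xrightarrow{d}N(\boldsymbol0,H^{-1}VH^{-1}),
\]
where $H=\nabla^2M(\bt^*)$ and $V=\lim_n\operatorname{var}(\sqrt n\,\nabla M_n(\bt^*))$.
\end{theorem}

The proof is given in Appendix~\ref{app:noise}. The limit law is that of \citet[Section~3.2]{wang2024}, who prove it for the global minimizer over a compact set containing $\bt^*$ in its interior. What is new is that local minimality suffices, on a set that is unbounded in $\bx_0$ and, for $d\ge2$, in $A$. Given the prior bound on $\rho(A^*)$, a local minimizer can be checked by computing its eigenvalues. The theorem does not assert that a particular solver stays inside $\Theta_*$.

\section{An Example from a Whole Trajectory}\label{sec:example}

Some restriction on the horizon remains necessary when the whole trajectory is observed, already in dimension three.

\begin{proposition}\label{prop:example}
In scheme \textnormal{(C)} with $T=2$, let
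\[
\bx^*(t)=\big(N\cos\pi(t-1),\ N\sin\pi(t-1),\ e^{-4(t-1)}\big)^\top .
\]
For all sufficiently large $N$, the loss $M$ has a spurious local minimum that satisfies \textnormal{A1} and $\rho(A)<12$.
\end{proposition}

The proof is given in Appendix~\ref{app:example}. The spurious fit reproduces the oscillation but replaces the decaying mode by a growing one. It follows that the best dimension-free constant for scheme (C) alone lies between $\kappa_*$ and $24$.

\section{Related Work}

We discuss three lines of work.

\subsection{Identifiability and Estimation of Linear ODE Systems}

\citet{stanhope2014} and \citet{qiu2022} study when one trajectory determines a linear system, and \citet{wang2024} add equally-spaced and degraded observations together with the asymptotic theory of NLS. These works describe the global minimum of the loss. \citet{ribeiro2020} bound the growth of the smoothness constants of simulation losses with the horizon. \citet{farenga2026} quantify how the trajectory loss of a linear ODE degenerates on long horizons. We know of no earlier sharp horizon threshold for spurious local minima.

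\subsection{Critical Points in System Identification}

For stable systems on an infinite horizon, the uniqueness of critical points is a classical subject \citep{astrom1974,soderstrom1982}. \citet{baratchart1998} proved that a rational matrix function is the only critical point of its own $H^2$ approximation problem at the correct degree. \citet{leblond2002} showed that the corresponding scalar property survives frequency weighting only under restrictive conditions. These results do not cover a finite time window.

The work closest to our argument is that of \citet{hardt2018}. They differentiate the infinite-horizon risk in the direction of the true parameter and obtain quasi-convexity whenever the ratio of the two characteristic polynomials has positive real part at every frequency. They trace this passivity condition to earlier work, including \citet{soderstrom1982}. We use the same direction. Passivity, however, is not a dimension-free restriction on the eigenvalues. With $T=1$ and spectra concentrated at $-1$ and $-1/2$, the ratio $\{(i\omega+1)/(i\omega+1/2)\}^d$ leaves the right half-plane for every $d\ge5$, whereas Theorem~\ref{thm:main} applies for all $d$. The additional fact that we exploit is that, on a finite window, the residual of a $d$-dimensional fit has little energy at low frequencies. Part (ii) of Theorem~\ref{thm:main} also reaches a range in which spurious critical points exist, where no first-order argument can succeed.

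\subsection{Variable Projection and Exponential Fitting}

The elimination of linear parameters is the variable projection method of \citet{golub1973}; \citet{askham2018} apply it to linear dynamics. Describing the residual space through the characteristic polynomial is standard in Prony-type methods \citep{bresler1986,osborne1995}. Recent guarantees for separable least squares describe basins of convexity around the solution \citep{kalra2026,michelena2026}. Our region is not a basin of convexity, and it requires no separation of the eigenvalues.

For scheme (C), Lemma~\ref{lem:poincare} below follows from the sharp inequality of \citet{janet1931} between consecutive derivatives and a bound on Bessel zeros \citep{lorch1993}. We give a direct proof that also yields the discrete version we need.

\section{Conclusion}

Identifiability of a linear ODE system does not rule out spurious local minima of the NLS loss. A bound of $\arccos(-1/4)$ on the spectral radius times the effective horizon does rule them out, and no larger constant works for all $n$ and $d$. Below this threshold, local minimizers inherit the asymptotic theory of the NLS estimator.

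Two questions remain open. One is the best constant for a whole trajectory. The other is whether the whole-trajectory loss can have a spurious local minimum when the true system satisfies A2; the system of Proposition~\ref{prop:example} has two imaginary eigenvalues.

\appendix
\section{Detailed Proofs}

We write $^\top$ for Hilbert space adjoints. Inner products with a vector-valued function are taken coordinatewise.

\subsection{Preliminary Lemmas}\label{app:prelim}

We first dispose of parameters that violate A1.

\begin{lemma}\label{lem:noncyclic}
Replace $\bx^*$ in \eqref{eq:M} by arbitrary data $\by\in\cH^d$. If a local minimum $\bt$ violates \textnormal{A1}, then $\bx(\cdot\,;\bt)=\by$.
\end{lemma}

\begin{proof}
The space $\mathcal K=\operatorname{span}\{A^k\bx_0:k\ge0\}$ is a proper invariant subspace of $A$. Let $\mathcal F$ be the affine space of matrices that agree with $A$ on $\mathcal K$. All parameters $(\bx_0,A')$ with $A'\in\mathcal F$ have the same trajectory, and hence the same residual $\boldsymbol r=\by-\bx(\cdot\,;\bt)$. Those close to $\bt$ are again local minima. Their gradient with respect to the initial condition vanishes, so
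\[
\sum_j\ip{r_j}{(e^{A't}\boldsymbol v)_j}=0\qquad\text{for all }\boldsymbol v\in\R^d .
\]
By analyticity this holds for every $A'\in\mathcal F$. Given $\boldsymbol v\notin\mathcal K$ and $\lambda\in\R$, choose $A'\in\mathcal F$ with $A'\boldsymbol v=\lambda\boldsymbol v$. Then $\ip{\boldsymbol v^\top\boldsymbol r}{e^{\lambda t}}=0$. The real exponentials span a dense subspace of $\cH$, so $\boldsymbol v^\top\boldsymbol r=0$. The vectors outside $\mathcal K$ span $\R^d$, and therefore $\boldsymbol r=0$.
\end{proof}

Let $g_0,g_1,\dots$ be the orthonormal polynomials of $\cH$ with positive leading coefficients. They are the Legendre polynomials in (C) and the discrete Chebyshev polynomials in (D). In (D) we put $g_k=0$ and $\tau_k=0$ for $k\ge n$. Let $\cH_l$ be the closed span of $\{g_k:k\ge l\}$. Define a compact skew-adjoint operator $J$ on $\cH$ by
\[
(Jf)(t)=\frac12\int_0^T\operatorname{sgn}(s-t)f(s)\,ds\quad\text{in (C)},\qquad
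(Jf)(t_i)=\frac\Delta2\sum_{j}\operatorname{sgn}(j-i)f(t_j)\quad\text{in (D)}.
\]
Then, respectively,
\begin{equation}\label{eq:Jdiff}
(Jf)'=-f,\qquad (Jf)(t_{i+1})-(Jf)(t_i)=-\frac\Delta2\{f(t_i)+f(t_{i+1})\}.
\end{equation}
So $J$ maps $t^{k-1}$ to $-t^k/k$ plus lower-order terms. Being skew-adjoint, it is tridiagonal with zero diagonal in the basis $(g_k)$. The ratio of the leading coefficient of $g_{k-1}$ to that of $g_k$ is the classical recurrence coefficient $k\tau_k/(2\sqrt{4k^2-1})$ \citep[Section~1.5]{gautschi2004}. Hence, for $k\ge1$,
\begin{equation}\label{eq:Jmatrix}
Jg_k=b_kg_{k-1}-b_{k+1}g_{k+1},\qquad b_k=\frac{\tau_k}{2\sqrt{4k^2-1}} .
\end{equation}
In particular $J\cH_l\subset\cH_{l-1}$.

\begin{lemma}\label{lem:poincare}
For $1\le l\le d$ and $f\in\cH_l$,
\[
\|Jf\|^2\le c_l\|f\|^2,\qquad
c_l:=\frac{\tau_l^2-\frac34(2l-1)\Delta^2}{(2l-1)(2l+7)}\le\frac{\tau_l^2}{4l^2}.
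\]
\end{lemma}

\begin{proof}
Write $f=\sum_{k\ge l}\sqrt{2k+1}\,v_kg_k$, with $v_k=0$ for indices that do not occur. By \eqref{eq:Jmatrix},
\[
4\|Jf\|^2=\sum_{k\ge l-1}\frac{(\tau_{k+1}v_{k+1}-\tau_kv_{k-1})^2}{2k+1}.
\]
The indices of even and of odd parity decouple. We treat the class $l,l+2,\dots$. The same argument gives the constant $c_{l+1}\le c_l$ for the other class.

Put $N=2l+1$ and $w_i=|v_{l+2i}|$. The contribution of this class to $\|f\|^2$ is $\sum_i(N+4i)w_i^2$. Since $\tau_k$ is nonincreasing, its contribution to $4\|Jf\|^2$ is at most
\[
\frac{\tau_l^2w_0^2}{N-2}+\tau_{l+1}^2\sum_{i\ge0}\frac{(w_i+w_{i+1})^2}{N+4i+2}.
\]
For $i\ge1$ use $(w_i+w_{i+1})^2\le2w_i^2+2w_{i+1}^2$. For $i=0$, the Cauchy--Schwarz inequality and $N+2=(N+6)/3+2N/3$ give
\[
\frac{(w_0+w_1)^2}{N+2}\le\frac{3w_0^2}{N+6}+\frac{3w_1^2}{2N}.
\]
As $\tau_{l+1}^2=\tau_l^2-N\Delta^2$, the resulting coefficient of $w_0^2$ is
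\[
\frac{\tau_l^2}{N-2}+\frac{3\tau_{l+1}^2}{N+6}=4Nc_l .
\]
The coefficients of $w_1^2$ and of $w_i^2$, $i\ge2$, are
\[
\tau_{l+1}^2\Big(\frac3{2N}+\frac2{N+6}\Big)\qquad\text{and}\qquad
\tau_{l+1}^2\,\frac{4(N+4i)}{(N+4i)^2-4}.
\]
For every $i\ge1$ the coefficient of $w_i^2$ is thus at most $4(N+4i)\tau_{l+1}^2/\{(N-2)(N+6)\}\le4(N+4i)c_l$. This proves the first inequality. The second follows from $(2l-1)(2l+7)\ge4l^2$.
\end{proof}

We next eliminate the parameters that enter the loss linearly. For a real polynomial $R$ of degree at most $d$, define
\[
S_R=R(J)|_{\cH_d}:\cH_d\to\cH,\qquad G_R=S_R^\top S_R,\qquad \cV_R=\ker S_R^\top .
\]
Suppose that $R(0)\ne0$. If $k$ is the lowest index occurring in a nonzero $u\in\cH_d$, then by \eqref{eq:Jmatrix} the function $R(J)u$ has a nonzero component along $g_{k-\deg R}$. So $S_R$ is injective. It differs from $R(0)$ times the inclusion by a compact operator, so its range is closed and has codimension $d$. Thus $\dim\cV_R=d$ and $G_R$ is invertible. Define
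\begin{equation}\label{eq:L}
L_f(R)=\operatorname{dist}(f,\cV_R)^2=\ip{S_R^\top f}{G_R^{-1}S_R^\top f},\qquad
L(R)=\sum_{j=1}^dL_{x_j^*}(R).
\end{equation}
These functions are analytic and unchanged when $R$ is multiplied by a nonzero scalar. We regard them as functions on the $d$-dimensional affine space $\cQ=\{R:\deg R\le d,\ R(0)=1\}$.

Let $\varphi(z)=(2/\Delta)\tanh(\Delta z/2)$ in (D) and $\varphi(z)=z$ in (C). Call $A$ \emph{admissible} if its eigenvalues lie in the region $\Delta|\operatorname{Im}z|<\pi$, on which $\varphi$ is holomorphic and injective. All matrices in Theorems~\ref{thm:main}, \ref{thm:sharp} and \ref{thm:osc} are admissible. For admissible $A$ put
\[
\hat A=\varphi(A),\qquad Q_A(\zeta)=\det(I-\zeta\hat A)\in\cQ .
\]

\begin{lemma}\label{lem:reduce}
Let $A$ be admissible and $Q=Q_A$.
\begin{enumerate}
\item[\textnormal{(a)}] The coordinates of $\bx(\cdot\,;\bt)$ lie in $\cV_Q$. Under \textnormal{A1} they form a basis of $\cV_Q$.
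\item[\textnormal{(b)}] The admissible parameters satisfying \textnormal{A1} have analytic coordinates $(K,Q)$, where $K$ ranges over the invertible $d\times d$ matrices and $Q$ over an open subset of $\cQ$. In these coordinates $\bx(\cdot\,;\bt)=K\bp_Q$, where the entries of $\bp_Q$ form a basis of $\cV_Q$, and
\begin{equation}\label{eq:split}
M(\bt)=L(Q)+\operatorname{tr}\{(K-K_Q)\Gamma_Q(K-K_Q)^\top\}.
\end{equation}
Here $\Gamma_Q\succ0$ is the Gram matrix of $\bp_Q$, and $K_Q\bp_Q$ is the coordinatewise orthogonal projection of $\bx^*$ onto $\cV_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In (D) we have $\bx(t_{i+1})-\bx(t_i)=\frac\Delta2\hat A\{\bx(t_i)+\bx(t_{i+1})\}$. Together with \eqref{eq:Jdiff}, this shows that $\bx+\hat AJ\bx$ is constant in time, and the same is true in (C). Hence
\begin{equation}\label{eq:parts}
\ip f\bx=\hat A\ip{Jf}\bx\qquad\text{for }f\in\cH_1 .
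\end{equation}
Write $Q=\sum_kq_k\zeta^k$. For $u\in\cH_d$, repeated use of \eqref{eq:parts} and the Cayley--Hamilton theorem give
\[
\ip{Q(J)u}\bx=\Big(\sum_kq_k\hat A^{d-k}\Big)\ip{J^du}\bx=0 .
\]
So the coordinates lie in $\cV_Q$. By admissibility, $A$, $\hat A$ and, in (D), $e^{A\Delta}$ are polynomials in one another. Condition A1 for one of them is therefore equivalent to A1 for the others, and it makes the coordinates of $\bx$ linearly independent in $\cH$.

(b) The map $A\mapsto\hat A$ is an analytic diffeomorphism onto an open set, with inverse $\varphi^{-1}$. Put $K=(\bx_0,\hat A\bx_0,\dots,\hat A^{d-1}\bx_0)$. Then $\bx_0=K\boldsymbol e_1$ and $\hat AK=KC_Q$, where $C_Q$ is the companion matrix of $z^dQ(1/z)$. These relations define the coordinates and give $\bx=K\bp_Q$ with $\bp_Q(t)=\exp\{t\varphi^{-1}(C_Q)\}\boldsymbol e_1$. Part (a) applies to $\bp_Q$, and \eqref{eq:split} is the Pythagorean theorem.
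\end{proof}

By \eqref{eq:split}, the point $(K,Q)$ is critical for $M$ if and only if $K=K_Q$ and $Q$ is critical for $L$. The same holds for local minima. At a critical point, $\nabla^2M$ is congruent to the direct sum of $\nabla^2L(Q)$ and a positive definite matrix.

\begin{lemma}\label{lem:pencil}
Let $P,Q\in\cQ$ and $B=\frac12(S_P^\top S_Q+S_Q^\top S_P)$. For $f\in\cV_P$ put $u=G_Q^{-1}S_Q^\top f$ and $\ell_f(s)=L_f(Q+sP)$. Then
\[
\ell_f(0)=\ip u{G_Qu},\qquad \ell_f'(0)=-2\ip u{Bu},\qquad
\ell_f''(0)=8\ip{Bu}{G_Q^{-1}Bu}-2\ip u{G_Pu}.
\]
\end{lemma}

\begin{proof}
We have $S_{Q+sP}^\top f=S_Q^\top f$ and $G_{Q+sP}=G_Q+2sB+s^2G_P$. Differentiate the inverse in \eqref{eq:L} twice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the Grace--Walsh--Szeg\H{o} coincidence theorem \citep[Section~3.4]{rahman2002}: if a polynomial $\Psi(a_1,\dots,a_N)$ is symmetric and has degree at most one in each variable, and if $a_1,\dots,a_N$ lie in a closed disc, then $\Psi(a_1,\dots,a_N)=\Psi(a,\dots,a)$ for some $a$ in that disc. The main estimate is the following.

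\begin{lemma}\label{lem:forms}
Let $0<\kappa\le\kappa_*$ and $\tau\max\{\rho(A),\rho(A^*)\}\le\kappa$. Put $P=Q_{A^*}$, $Q=Q_A$ and $\delta=\kappa^2/(2d+7)$. If $d\le5$, then $B\succeq I/51$. If $d\ge6$, then
\[
B\succeq\Big(\cos\kappa+\frac34\delta\Big)I,\qquad
\Big(1-\frac6{11}\delta\Big)I\preceq G_P,\,G_Q\preceq\Big(1+\frac{12}{11}\delta\Big)I .
\]
\end{lemma}

\begin{proof}
Put $y=\kappa^2$, so that $y<10/3$. Put also
\[
\sigma^2=\tau^2-\tfrac34\Delta^2,\qquad \xi=2d\Delta^2/\sigma^2 .
\]
Then $0\le\xi\le1/2$, because $n\ge d+2$ in (D).

All eigenvalues of $\hat A$ and $\hat A^*$ have modulus at most $\kappa/\sigma$. This is immediate in (C). In (D), put $x=\kappa\Delta/(2\tau)<1$. Since $|\tanh z|\le\tan|z|$ for $|z|<\pi/2$, the moduli are at most $\kappa/(\tau x\cot x)$. The inequality $\sin^{-2}x\ge x^{-2}+1/3$ then gives
\[
(\tau x\cot x)^2\ge\tau^2\big(1-\tfrac23x^2\big)=\tau^2-\tfrac16\kappa^2\Delta^2\ge\sigma^2 .
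\]

Fix a unit vector $u\in\cH_d$. Let $\nu$ be the spectral measure at $u$ of the self-adjoint operator $-iJ$ on the complexification of $\cH$. It is a probability measure on $\R$, and $\|J^ku\|^2=\int\omega^{2k}d\nu$.

\step{i} We bound the normalized moments
\[
\mu_k=\frac{(2d)!}{(2d-2k)!}\,\frac{\|J^ku\|^2}{\sigma^{2k}}\quad(0\le k\le d),\qquad \mu_k=0\quad(k>d).
\]
For $k<d$ and $l=d-k$, Lemma~\ref{lem:poincare} applied to $J^ku\in\cH_l$ gives
\[
\mu_{k+1}\le\frac{2l}{2l+7}\Big[1+\frac{\xi}{2d}\Big\{d^2-l^2-\frac32(l-1)\Big\}\Big]\mu_k .
\]
The square bracket is at most $1+k\xi$. For $k=1$ the whole factor is at most $\frac{2d-2}{2d+5}(\frac98+\frac1{2d})\le\frac98$. Consequently
\begin{equation}\label{eq:upper}
1-\mu_1\ge\frac{7+\frac32(d-1)\xi}{2d+7},\qquad \mu_2\le\frac98\mu_1,\qquad
\mu_{k+1}\le(1+k\xi)\mu_k .
\end{equation}
Also $\mu_1>0$, since $Ju\neq 0$. For $k\le d$, Jensen's inequality gives
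\[
\mu_k\ge\mu_1^k\prod_{i=0}^{k-1}\Big(1-\frac{2i}{2d}\Big)\Big(1-\frac{2i}{2d-1}\Big).
\]
All the factors lie in $[0,1]$, so
\begin{equation}\label{eq:lower}
\mu_k\ge1-\varepsilon_k,\qquad \varepsilon_k:=k(1-\mu_1)+\frac{2k(k-1)}{2d-1}.
\end{equation}
This also holds for $k>d$, where $\varepsilon_k\ge1$.

\step{ii} We show that $\ip u{Bu}\ge F(y)$, where
\[
F(z)=\sum_{k\ge0}\frac{(-1)^k\mu_kz^k}{(2k)!}.
\]
Let $a_1,\dots,a_{2d}$ be the eigenvalues of $\hat A^*$ and of $-\hat A$, and let $e_k$ denote the elementary symmetric polynomials. Since $J$ is real and skew-adjoint,
\begin{equation}\label{eq:Bproduct}
\ip u{Bu}=\ip u{P(-J)Q(J)u}=\int\prod_{j=1}^{2d}(1+ia_j\omega)\,d\nu
=\sum_{k=0}^d(-1)^ke_{2k}(a_1,\dots,a_{2d})\|J^ku\|^2 .
\end{equation}
By the coincidence theorem, this equals $F(\sigma^2a^2)$ for some complex $a$ with $|\sigma^2a^2|\le y$.

For $|z|\le10/3$,
\[
|F'(z)+\mu_1/2|\le\sum_{k\ge2}\frac{k\mu_k(10/3)^{k-1}}{(2k)!}.
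\]
By \eqref{eq:upper}, the first term is at most $5\mu_1/16$. The term of index $k+1$ is at most $(1+k/2)(10/3)/\{2k(2k+1)\}\le1/3$ times the term of index $k$. The sum is therefore at most $15\mu_1/32$, and $\operatorname{Re}F'<0$ on the disc $|z|\le10/3$.

Integrating $F'$ along segments shows that $F$ is injective on this disc and decreasing on its real diameter. Since $F(\bar z)=\overline{F(z)}$, it takes real values only at real points. The number $\ip u{Bu}$ is real. Hence $\sigma^2a^2\in[-y,y]$, and $\ip u{Bu}\ge F(y)$.

\step{iii} We bound $F(y)$ from below. In this step, sums run over even $k\ge2$. Put
\[
w_k=\frac{y^k}{(2k)!}-\frac{y^{k+1}}{(2k+2)!},\qquad
w_k'=w_k-\xi\,\frac{k\,y^{k+1}}{(2k+2)!}.
\]
Then $0\le w_k'\le w_k$ and $\cos\kappa=1-y/2+\sum w_k$. Pairing consecutive terms of $F$ and using \eqref{eq:upper}, we get
\[
F(y)\ge1-\frac{\mu_1y}2+\sum\mu_kw_k' .
\]
If $d\le5$, then $\mu_1\le10/17$, and $F(y)\ge1-\frac{10}{17}\cdot\frac53=\frac1{51}$.

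Now let $d\ge6$. By \eqref{eq:lower}, $\mu_kw_k'\ge w_k'-\varepsilon_kw_k$. Therefore
\[
F(y)-\cos\kappa\ge(1-\mu_1)\Big(\frac y2-\sum kw_k\Big)-\frac{2}{2d-1}\sum k(k-1)w_k-\xi\sum\frac{k\,y^{k+1}}{(2k+2)!}.
\]
For $y\le10/3$,
\[
\frac1y\sum kw_k\le\frac1y\sum k(k-1)w_k\le\Big(\frac y{12}-\frac{y^2}{360}\Big)+\Big(\frac{12y^3}{8!}+\frac{30y^5}{12!}+\cdots\Big)<0.247+0.012<0.26,
\]
and $\sum ky^k/(2k+2)!<0.032$. Using \eqref{eq:upper} once more,
\[
\frac{F(y)-\cos\kappa}{y}\ge\frac{1.68}{2d+7}-\frac{0.52}{2d-1}+\xi\Big\{\frac{0.36(d-1)}{2d+7}-0.032\Big\}.
\]
For $d\ge6$ the brace is positive and $(2d+7)/(2d-1)\le19/11$. The right side is then at least $0.78/(2d+7)$. This proves the bound on $B$.

\step{iv} We bound $G_Q$ for $d\ge6$; the argument for $G_P$ is identical. If $\hat\lambda_j$ are the eigenvalues of $\hat A$, then
\[
\ip u{G_Qu}=\int|Q(i\omega)|^2d\nu,\qquad |Q(i\omega)|^2=\prod_{j=1}^d|1+\hat\lambda_j^2\omega^2| .
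\]
The product lies between $1-dy\omega^2/\sigma^2$ and $(1+y\omega^2/\sigma^2)^d$. Put $r_k=\binom dk(y/\sigma^2)^k\|J^ku\|^2$. Then
\[
1-r_1\le\ip u{G_Qu}\le1+\sum_{k=1}^dr_k,\qquad
r_1=\frac{y\mu_1}{2(2d-1)}\le\frac{d}{2d-1}\,\delta\le\frac6{11}\delta .
\]
With $l=d-k\ge1$, Lemma~\ref{lem:poincare} gives
\[
r_{k+1}\le\frac{l}{k+1}\cdot\frac{y(1+k\xi)}{(2l-1)(2l+7)}\,r_k\le\frac y9\,r_k\le\frac12r_k .
\]
Hence $\sum_{k\ge1}r_k\le2r_1$, which completes the proof of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=Q_{A^*}$. By Lemmas~\ref{lem:noncyclic} and \ref{lem:reduce}, it suffices to prove the following statement about $L$.
\begin{quote}
$(\dagger)$ Let $Q=Q_A$ be a critical point of $L$ with $L(Q)>0$, and suppose that $\kappa\le\kappa_*$. Then $\kappa>\pi/2$, and $\nabla^2L(Q)$ has a negative eigenvalue.
\end{quote}
Every $x_j^*$ lies in $\cV_P$. Put $u_j=G_Q^{-1}S_Q^\top x_j^*$ and $\ell(s)=L(Q+sP)$. By Lemma~\ref{lem:pencil}, the $u_j$ are not all zero, and
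\begin{equation}\label{eq:crit}
\sum_j\ip{u_j}{Bu_j}=0 .
\end{equation}
So $B$ is not positive definite. By Lemma~\ref{lem:forms}, this forces $d\ge6$ and $\kappa>\pi/2$.

Apply Lemma~\ref{lem:forms} with the value $\kappa_*$. Put $\eta=6\delta/11$, $\beta=(1-3\delta)/4$ and $\gamma=1+2\eta$. Then $-\beta I\preceq B\preceq\gamma I$, where the upper bound follows from $2B\preceq G_P+G_Q$. Hence $B^2\preceq(\gamma-\beta)B+\beta\gamma I$, and \eqref{eq:crit} gives
\[
\sum_j\|Bu_j\|^2\le\beta\gamma\sum_j\|u_j\|^2 .
\]
By Lemma~\ref{lem:pencil},
\[
\ell''(0)\le\frac2{1-\eta}\big\{4\beta\gamma-(1-\eta)^2\big\}\sum_j\|u_j\|^2 .
\]
Since $4\eta<3\delta$, we have $4\beta\gamma\le1-3\delta+2\eta<1-2\eta\le(1-\eta)^2$. Thus $\ell''(0)<0$. At a critical point, $\ell''(0)$ is the value of the Hessian form of $L$ on the vector $P-Q$. This proves $(\dagger)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

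\begin{proof}
Put $\kappa=|a-a^*|/2$ and $m=n-d$, so that $2\le m<d$ for large $d$. Choose $2d$ distinct real numbers $\lambda_j^*,\lambda_j$ with $|\tau\lambda_j^*-a^*|\le1/d$ and $|\tau\lambda_j-a|\le1/d$. Let
\[
P(\zeta)=\prod_{j=1}^d\{1-\varphi(\lambda_j^*)\zeta\},\qquad
Q(\zeta)=\prod_{j=1}^d\{1-\varphi(\lambda_j)\zeta\}.
\]
By Lemma~\ref{lem:reduce}, $\cV_P$ is spanned by the functions $e^{\lambda_j^*t}$. Every basis of $\cV_P$ is the list of coordinates of a trajectory whose parameter satisfies A1 and has eigenvalues $\lambda_j^*$. We shall choose the basis so that $L$ has a critical point close to $Q$.

\step{i} We compute the limits of the forms $G_P$, $G_Q$ and $B$ as $d\to\infty$.

Embed $\cH$ isometrically in $L^2(d\vartheta/2\pi)$ on the circle by $g_{d+j}\mapsto e^{ij\vartheta}$. Fix a polynomial $u$ in $e^{i\vartheta}$ with real coefficients and unit norm. It belongs to $\cH_d$ for large $d$, because $n-d\to\infty$. For the same reason $\tau_{d+j}/\tau\to1$, and so $db_{d+j}/\tau\to1/4$, for each fixed $j\in\mathbb Z$. By \eqref{eq:Jmatrix}, for each fixed $k$,
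\[
(d/\tau)^kJ^ku\to\big(-\tfrac i2\sin\vartheta\big)^ku .
\]
Write $Q=\sum_kq_k\zeta^k$. Since $\Delta/\tau\to0$, we have $\tau\varphi(\lambda_j)\to a$ uniformly in $j$. Hence $(\tau/d)^kq_k\to(-a)^k/k!$.

To sum over $k$, note that $\tau_{d-i}^2\le\tau^2+2di\Delta^2\le(1+i)\tau^2$. With $C=|a|+1$, Lemma~\ref{lem:poincare} gives
\[
|q_k|\,\|J^ku\|\le\binom dk\Big(\frac C\tau\Big)^k\prod_{i=0}^{k-1}\frac{\tau\sqrt{1+i}}{2(d-i)}=\frac{(C/2)^k}{\sqrt{k!}} .
\]
By dominated convergence, $S_Qu\to e^{i(a/2)\sin\vartheta}u$. Likewise $S_Pu\to e^{i(a^*/2)\sin\vartheta}u$. Therefore
\begin{equation}\label{eq:limits}
\ip u{G_Pu}\to1,\qquad\ip u{G_Qu}\to1,\qquad
\ip u{Bu}\to\beta(u):=\int_0^{2\pi}\cos(\kappa\sin\vartheta)\,|u|^2\,\frac{d\vartheta}{2\pi}.
\end{equation}

Take $u$ proportional to $\sum_{j=0}^{N-1}\cos(j\vartheta_0)e^{ij\vartheta}$. As $N\to\infty$, the measure $|u|^2d\vartheta/2\pi$ concentrates at $\pm\vartheta_0$, so $\beta(u)\to\cos(\kappa\sin\vartheta_0)$. Thus $\beta(u)$ can be made arbitrarily close to $1$, and also to $\cos(\min\{\kappa,\pi\})$. Since $\kappa>\pi/2$, we can fix $u_1,u_2$, independent of $d$, with
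\begin{equation}\label{eq:choice}
\beta(u_1)>0>\beta(u_2),\qquad\text{and}\qquad
4\beta(u_1)|\beta(u_2)|>1\ \text{ if }\kappa>\kappa_* .
\end{equation}

Put $\beta_i=\ip{u_i}{Bu_i}$ and $\alpha_0=-\beta_2/\beta_1$. Put also
\[
D=\alpha_0D_1+D_2,\qquad D_i=8\ip{Bu_i}{G_Q^{-1}Bu_i}-2\ip{u_i}{G_Pu_i}.
\]
The Cauchy--Schwarz inequality gives $\ip{Bu_i}{G_Q^{-1}Bu_i}\ge\beta_i^2/\ip{u_i}{G_Qu_i}$. By \eqref{eq:limits},
\[
D\ge\alpha_0(8\beta_1^2-2)+8\beta_2^2-2-o(1)=2(1+\alpha_0)(4\beta_1|\beta_2|-1)-o(1).
\]
From now on we fix $d>1/\varepsilon$ so large that $\beta_1>0>\beta_2$, and that $D>0$ if $\kappa>\kappa_*$.

\step{ii} We prove two algebraic facts, which rely on $m<d$.
\begin{enumerate}
\item[(F1)] $S_Q^\top$ maps $\cV_P$ onto $\cH_d$. Its kernel in $\cV_P$ is $\cV_P\cap\cV_Q$, of dimension $d-m$.
\item[(F2)] If $\deg R\le d$ and $S_R^\top$ vanishes on $\cV_P\cap\cV_Q$, then $R\in\operatorname{span}\{P,Q\}$.
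\end{enumerate}
Identify $f\in\cH$ with the polynomial $\sum_if(t_i)z^{i-1}$, and let $\cP_k$ be the space of real polynomials of degree less than $k$. Then $\cH_d=(z-1)^d\cP_m$. Applying \eqref{eq:parts} to scalar exponentials shows that $J$ acts on $\cH_1$ as multiplication by $\frac\Delta2\frac{z+1}{z-1}$. So the range of $S_R$ is $\check R\,\cP_m$, where
\[
\check R(z)=(z-1)^dR\Big(\frac\Delta2\,\frac{z+1}{z-1}\Big).
\]
The map $R\mapsto\check R$ is a linear automorphism of $\cP_{d+1}$. The polynomials $\check P$ and $\check Q$ have degree $d$ and roots $e^{\lambda_j^*\Delta}$ and $e^{\lambda_j\Delta}$, so they are coprime.

If $u\in\cH_d$ is orthogonal to $S_Q^\top\cV_P$, then $S_Qu$ lies in $\check Q\cP_m\cap\check P\cP_m$. This intersection is zero by coprimality, so $u=0$. This proves (F1).

The hypothesis of (F2) says that $\check R\cP_m\subset\check P\cP_m+\check Q\cP_m$. Write $\check R\equiv v\check Q$ modulo $\check P$, with $v\in\cP_d$. Then for every $w\in\cP_m$, the remainder of $vw$ modulo $\check P$ lies in $\cP_m$. Suppose that $v$ has degree $k\ge1$, and take $w=z^{\max\{m-k,0\}}\in\cP_m$. The product $vw$ has degree $\max\{m,k\}\in[m,d-1]$, a contradiction. So $v$ is constant. Then $\check R-v\check Q$ is divisible by $\check P$ and has degree at most $d$, so it is a scalar multiple of $\check P$. This proves (F2).

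\step{iii} We construct the true trajectory and a critical point of $L$.

The vectors $u_1,u_2$ are linearly independent, since $\beta_1\beta_2<0$. By (F1) there is a basis $f_1,\dots,f_d$ of $\cV_P$ such that $S_Q^\top f_i=G_Qu_i$ for $i=1,2$, and such that $f_{m+1},\dots,f_d$ span $\cV_P\cap\cV_Q$. For $\alpha,\eta>0$ take
\[
\bx^*=\big(\alpha^{1/2}f_1,\ f_2,\ \eta^{1/2}f_3,\dots,\eta^{1/2}f_m,\ \eta^{-1/2}f_{m+1},\dots,\eta^{-1/2}f_d\big)^\top .
\]
Let $h\mapsto R_h$ be a linear isomorphism from $\R^{d-1}$ onto a complement of $\operatorname{span}\{P,Q\}$ in $\cP_{d+1}$. After normalization at $\zeta=0$, the polynomials $Q+sP+R_h$ give coordinates $(s,h)$ on $\cQ$ near $Q$.

For $j>m$ we have $S_{Q+sP+R_h}^\top f_j=S_{R_h}^\top f_j$, which is linear in $h$. By \eqref{eq:L} and (F2),
\[
\sum_{j>m}L_{f_j}=h^\top W(s,h)\,h
\]
for an analytic symmetric matrix function $W$ with $W_0:=W(0,0)\succ0$. Thus
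\[
L=\alpha L_{f_1}+L_{f_2}+\eta\sum_{j=3}^mL_{f_j}+\eta^{-1}h^\top W(s,h)\,h .
\]
We look for a critical point with $s=0$ and $h=\eta k$, treating $(\alpha,k)\in\R\times\R^{d-1}$ as the unknowns. The equations $\partial_sL=0$ and $\nabla_hL=0$ extend analytically to $\eta=0$. By Lemma~\ref{lem:pencil}, they read there
\[
-2(\alpha\beta_1+\beta_2)=0,\qquad \nabla_h(\alpha L_{f_1}+L_{f_2})(0,0)+2W_0k=0 .
\]
This system has a solution with $\alpha=\alpha_0>0$. Its Jacobian in $(\alpha,k)$ is block triangular with invertible diagonal blocks $-2\beta_1$ and $2W_0$. By the implicit function theorem, for small $\eta>0$ there is $\alpha=\alpha_0+O(\eta)$ for which $L$ has a critical point $Q_\eta$ with $s=0$ and $h=O(\eta)$. The Hessian at this point is
\[
\begin{pmatrix}D+O(\eta)&O(1)\\ O(1)&2\eta^{-1}W_0+O(1)\end{pmatrix}.
\]
If $D>0$, its Schur complement shows that it is positive definite for small $\eta$. Moreover $L(Q_\eta)\ge L_{f_2}(Q_\eta)\to\ip{u_2}{G_Qu_2}>0$ as $\eta\to0$.

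\step{iv} We pass from $L$ to $M$.

For small $\eta$, the polynomial $Q_\eta$ corresponds to distinct real eigenvalues $\lambda_j'$, as close to $\lambda_j$ as we wish. Order the $\lambda_i^*$ and the $\lambda_j'$ increasingly. By the Cauchy--Binet formula, $\det(\ip{e^{\lambda_i^*t}}{e^{\lambda_j't}})_{i,j}$ is a positive multiple of a sum of products of generalized Vandermonde determinants, each of which is positive. So the orthogonal projection from $\cV_P$ to $\cV_{Q_\eta}$ is bijective, and $K_{Q_\eta}$ is invertible.

Let $\bt$ be the parameter with coordinates $(K_{Q_\eta},Q_\eta)$. It satisfies A1 and A2, and \eqref{eq:split} gives assertions (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

\begin{proof}
By Lemmas~\ref{lem:noncyclic}, \ref{lem:reduce} and \ref{lem:pencil}, it suffices to show that $\ip u{Bu}>0$ for every unit vector $u\in\cH_d$, where $P=Q_{A^*}$ and $Q=Q_A$. We use the integral in \eqref{eq:Bproduct}. Put $\omega_0=e\tau_0/d$. Lemma~\ref{lem:poincare} and Stirling's inequality give
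\begin{equation}\label{eq:tail}
\int\Big(\frac\omega{\omega_0}\Big)^{2d}d\nu\le\frac{(\tau_0/2)^{2d}}{\omega_0^{2d}(d!)^2}\le\frac{4^{-d}}{2\pi d}.
\end{equation}
The eigenvalues of $A$ and $A^*$ lie in the region $|\Delta z/2|\le1/20$, where $|\varphi'|\le1.01$. Also $\varphi(0)=0$, and $\varphi$ preserves the imaginary axis. Hence $|\varphi(\lambda)|\le1.01|\lambda|$ and $|\operatorname{Re}\varphi(\lambda)|\le1.01|\operatorname{Re}\lambda|$ for each eigenvalue $\lambda$. The hypotheses therefore imply
\[
\omega_0\max_j|a_j|\le\frac13,\qquad \omega_0\sum_{j=1}^{2d}|\operatorname{Re}a_j|\le\frac23 .
\]

Let $Z(\omega)=\prod_j(1+ia_j\omega)$. For $|\omega|\le\omega_0$, the $j$th factor has real part at least $2/3$ and imaginary part $\omega\operatorname{Re}a_j$. The absolute values of the arguments of the factors thus sum to at most $1$, and $\operatorname{Re}Z\ge\frac12(2/3)^{2d}$. For $|\omega|>\omega_0$ we have $|Z|\le(4\omega/3\omega_0)^{2d}$. In both cases
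\[
\operatorname{Re}Z(\omega)\ge\frac12\Big(\frac23\Big)^{2d}-2\Big(\frac{4\omega}{3\omega_0}\Big)^{2d}.
\]
Integrating and using \eqref{eq:tail}, we obtain $\ip u{Bu}\ge(2/3)^{2d}\{1/2-1/(\pi d)\}>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:degraded}}\label{app:degraded}

\begin{proof}
As observed by \citet{wang2024}, the average of the block starting at time $t$ is $e^{A^*t}\tilde{\bx}_0^*$, where $\tilde{\bx}_0^*=k^{-1}\sum_{i=0}^{k-1}e^{iA^*\Delta}\bx_0^*$. The aggregated data thus follow scheme (D) with $\tilde n$ points, spacing $k\Delta$ and matrix $A^*$, and Theorem~\ref{thm:main} applies. If $\tilde n=d+2$, then $k\Delta\le\tau_0/(d+2)$, so
\[
\tilde\tau=2k\Delta\sqrt{d+1}\le\frac{2\tau_0}{\sqrt{d+2}} .
\]
It remains to note that $1.8<\kappa_*$. The time-scaled data follow scheme (D) with spacing $k\Delta$ and matrix $A^*/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

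\begin{proof}
We use the objects $L$, $\bp_Q$ and $(K,Q)$ of scheme (C). There $\cV_Q$ is the solution space of the scalar linear ODE with characteristic polynomial $z^dQ(1/z)$, so $\cV_Q$ determines $Q$. The set $\cQ_*=\{Q_A:T\rho(A)\le\kappa_*\}$ is compact and contains $P=Q_{A^*}$ in its interior.

\step{i} We describe $L$ on $\cQ_*$.

By A1 the coordinates of $\bx^*$ span $\cV_P$. Hence $L(Q)=0$ only for $Q=P$. If $R(0)=0$, then
\[
L(P+R)=\sum_j\ip{S_R^\top x_j^*}{G_{P+R}^{-1}S_R^\top x_j^*}.
\]
It follows that the linear map $R\mapsto(S_R^\top x_j^*)_j$ is injective, and then that $\nabla^2L(P)\succ0$. Choose an open ball $U$ centred at $P$, with closure in $\cQ_*$, such that $\nabla^2L\succ0$ on its closure. By statement $(\dagger)$ of Appendix~\ref{app:main}, the continuous function
\[
\max\{\|\nabla L\|,\,-\lambda_{\min}(\nabla^2L)\}
\]
is positive on the compact set $\cQ_*\setminus U$. Both this function and $L$ are therefore bounded away from zero there.

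\step{ii} We transfer these properties to the sample. Put
\[
\Gamma_{n,Q}=\frac1n\sum_i\bp_Q(t_i)\bp_Q(t_i)^\top,\qquad
Y_{n,Q}=\frac1n\sum_i\by_i\bp_Q(t_i)^\top .
\]
These matrices converge in probability to $\Gamma_Q$ and $K_Q\Gamma_Q$, together with their first two derivatives in $Q$, uniformly on compact sets. For the deterministic parts this is the convergence of Riemann sums. For the noise parts, summation by parts gives a uniform bound by a constant times $n^{-1}\max_{k\le n}\|\sum_{i\le k}\be_i\|_2$, which tends to zero in probability by Kolmogorov's inequality.

For large $n$ define
\[
K_{n,Q}=Y_{n,Q}\Gamma_{n,Q}^{-1},\qquad
L_n(Q)=\frac1n\sum_i\|\by_i\|_2^2-\operatorname{tr}(Y_{n,Q}\Gamma_{n,Q}^{-1}Y_{n,Q}^\top).
\]
Then $L_n\to L+\operatorname{tr}\Sigma$ in probability, uniformly with two derivatives on a neighbourhood of $\cQ_*$. By Step i, with probability tending to one, $L_n$ has no local minimizer in $\cQ_*\setminus U$, is strictly convex on $U$, and attains its minimum over $\cQ_*$ inside $U$. It then has exactly one local minimizer $\hat Q_n$ in $\cQ_*$. Since $U$ can be taken arbitrarily small, $\hat Q_n\xrightarrow{p}P$. Consequently $K_{n,\hat Q_n}$ converges in probability to $K_P$, which is invertible.

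\step{iii} We return to $M_n$.

The representation $\bx(\cdot\,;\bt)=K\bp_Q$ holds even when $K$ is singular, because $AK=KC_Q$ by the Cayley--Hamilton theorem. So on a neighbourhood of $\Theta_*$,
\[
M_n(\bt)=L_n(Q)+\operatorname{tr}\{(K-K_{n,Q})\Gamma_{n,Q}(K-K_{n,Q})^\top\}.
\]
With probability tending to one, the parameter $\hat\bt_n$ with coordinates $(K_{n,\hat Q_n},\hat Q_n)$ therefore minimizes $M_n$ over $\Theta_*$, and it is the only local minimizer in $\Theta_*$ that satisfies A1. It is consistent by Step ii.

By Lemma~\ref{lem:noncyclic}, a local minimizer that violates A1 fits the data exactly. The $\by_i$ would then lie in a proper subspace of $\R^d$. The probability of this event tends to zero, since $n^{-1}\sum_i\by_i\by_i^\top$ converges in probability to a positive definite matrix.

Finally, let $\Theta\subset\Theta_*$ be a closed ball centred at $\bt^*$. With probability tending to one, $\hat\bt_n$ is the unique minimizer of $M_n$ over $\Theta$. Under A1 and A2, the asymptotic normality theorem of \citet[Section~3.2]{wang2024} applies to that minimizer and gives the stated limit.
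\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Shift time to $[-1,1]$ and use the unnormalized $L^2$ norm, which only doubles the loss. Then $\cos\pi t$ and $\sin\pi t$ are orthonormal, and
\[
L=L_0+N^2L_1,\qquad L_0=L_{e^{-4t}},\qquad L_1=L_{\cos\pi t}+L_{\sin\pi t}.
\]
Consider the characteristic polynomials
\[
(z^2+h_1z+\pi^2+h_0)(z-\lambda),\qquad \|h\|_2\le1,\quad 4\le\lambda\le12 .
\]
The two factors are coprime, so $(h,\lambda)$ are local coordinates on $\cQ$. On this compact set $L_1$ vanishes exactly when $h=0$.

Let $f_\lambda$ be the component of $e^{\lambda t}$ orthogonal to $\cos\pi t$ and $\sin\pi t$. For $h=0$ we have $L_0=\|f_{-4}\|^2-\gamma(\lambda)$, where $\gamma(\lambda)=\ip{f_{-4}}{f_\lambda}^2/\|f_\lambda\|^2$. Direct integration gives
\[
\ip{f_{-4}}{f_\lambda}=\frac{2\sinh(\lambda-4)}{\lambda-4}-\frac{4(4\lambda-\pi^2)\sinh4\,\sinh\lambda}{(16+\pi^2)(\lambda^2+\pi^2)},\qquad
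\|f_\lambda\|^2=\frac{\sinh2\lambda}{\lambda}-\frac{4\sinh^2\lambda}{\lambda^2+\pi^2},
\]
where the first quotient equals $2$ at $\lambda=4$. These formulas give $\gamma(4)<2.5$, $\gamma(10)>8$ and $\gamma(12)<7.8$. Thus every maximizer of $\gamma$ on $[4,12]$ is interior.

Let $(h_N,\lambda_N)$ minimize $L$ over the compact set above. As $N\to\infty$, every limit point has $h=0$ and maximizes $\gamma$. For large $N$ the minimizer is therefore interior, and it gives a local minimum $Q$ of $L$.

At each limit point, the projections of $\cos\pi t$, $\sin\pi t$ and $e^{-4t}$ onto the fitted space are linearly independent, because $\gamma>0$ there. So $K_Q$ is invertible for large $N$. By \eqref{eq:split}, the point $(K_Q,Q)$ is a local minimum of $M$ that satisfies A1 and $\rho(A)=\lambda_N<12$. It is spurious because $-4$ is not an eigenvalue of $A$.
\end{proof}

\begin{thebibliography}{99}

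\bibitem[Askham and Kutz(2018)]{askham2018}
T.~Askham and J.~N. Kutz. Variable projection methods for an optimized dynamic mode decomposition. \emph{SIAM Journal on Applied Dynamical Systems}, 17, 2018.

\bibitem[{\AA}str{\"o}m and S{\"o}derstr{\"o}m(1974)]{astrom1974}
K.~J. {\AA}str{\"o}m and T.~S{\"o}derstr{\"o}m. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Transactions on Automatic Control}, 19, 1974.

\bibitem[Baratchart and Olivi(1998)]{baratchart1998}
L.~Baratchart and M.~Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. \emph{Constructive Approximation}, 14, 1998.

\bibitem[Bock(1983)]{bock1983}
H.~G. Bock. Recent advances in parameter identification techniques for O.D.E. In \emph{Numerical Treatment of Inverse Problems in Differential and Integral Equations}. Birkh{\"a}user, 1983.

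\bibitem[Bresler and Macovski(1986)]{bresler1986}
Y.~Bresler and A.~Macovski. Exact maximum likelihood parameter estimation of superimposed exponential signals in noise. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 34, 1986.

\bibitem[Farenga and Manzoni(2026)]{farenga2026}
N.~Farenga and A.~Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.

\bibitem[Gautschi(2004)]{gautschi2004}
W.~Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.

\bibitem[Golub and Pereyra(1973)]{golub1973}
G.~H. Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM Journal on Numerical Analysis}, 10, 1973.

\bibitem[Hardt et~al.(2018)]{hardt2018}
M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{Journal of Machine Learning Research}, 19, 2018.

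\bibitem[Janet(1931)]{janet1931}
M.~Janet. Les valeurs moyennes des carr\'es de deux d\'eriv\'ees d'ordres cons\'ecutifs, et le d\'eveloppement en fraction continue de tang $x$. \emph{Bulletin des Sciences Math\'ematiques}, 55, 1931.

\bibitem[Kalra et~al.(2026)]{kalra2026}
M.~Kalra, M.~Ferreira Da Costa, and K.~Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593, 2026.

\bibitem[Leblond et~al.(2002)]{leblond2002}
J.~Leblond, E.~B. Saff, and F.~Wielonsky. Weighted $H^2$ rational approximation and consistency. \emph{Numerische Mathematik}, 90, 2002.

\bibitem[Lorch(1993)]{lorch1993}
L.~Lorch. Some inequalities for the first positive zeros of Bessel functions. \emph{SIAM Journal on Mathematical Analysis}, 24, 1993.

\bibitem[Michelena et~al.(2026)]{michelena2026}
S.~Michelena, M.~Ferreira Da Costa, and J.~Picheral. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585, 2026.

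\bibitem[Osborne and Smyth(1995)]{osborne1995}
M.~R. Osborne and G.~K. Smyth. A modified Prony algorithm for exponential function fitting. \emph{SIAM Journal on Scientific Computing}, 16, 1995.

\bibitem[Qiu et~al.(2022)]{qiu2022}
X.~Qiu, T.~Xu, B.~Soltanalizadeh, and H.~Wu. Identifiability analysis of linear ordinary differential equation systems with a single trajectory. \emph{Applied Mathematics and Computation}, 430, 2022.

\bibitem[Rahman and Schmeisser(2002)]{rahman2002}
Q.~I. Rahman and G.~Schmeisser. \emph{Analytic Theory of Polynomials}. Oxford University Press, 2002.

\bibitem[Ribeiro et~al.(2020)]{ribeiro2020}
A.~H. Ribeiro, K.~Tiels, J.~Umenberger, T.~B. Sch{\"o}n, and L.~A. Aguirre. On the smoothness of nonlinear system identification. \emph{Automatica}, 121, 2020.

\bibitem[S{\"o}derstr{\"o}m and Stoica(1982)]{soderstrom1982}
T.~S{\"o}derstr{\"o}m and P.~Stoica. Some properties of the output error method. \emph{Automatica}, 18, 1982.

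\bibitem[Stanhope et~al.(2014)]{stanhope2014}
S.~Stanhope, J.~E. Rubin, and D.~Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. \emph{SIAM Journal on Applied Dynamical Systems}, 13, 2014.

\bibitem[Wang et~al.(2024)]{wang2024}
Y.~Wang, W.~Huang, M.~Gong, X.~Geng, T.~Liu, K.~Zhang, and D.~Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2210.05955.

\end{thebibliography}

\end{document}
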